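# A tight lower bound for the greedy approximation of the strength of a graph

Claude

*Autonomous unpublished manuscript*

**Abstract:** Galtier approximates the strength $\sigma$ of a graph with $n$ vertices within $1+\varepsilon$ by making $O(\log n/\varepsilon^2)$ passes over its edges. We prove that his algorithm needs $\Omega(\log n/\varepsilon^2)$ passes whenever $\varepsilon$ lies between $\sqrt{\log n/n}$ and a small constant. The examples are series-parallel multigraphs. The bound holds at every even strength for a suitable edge order, and at strength 600, with high probability, for a uniformly random order.

In the same range of $\varepsilon$ and at every even strength, we prove that greedy tree packing with equal weights needs $\Omega(\sigma\log n/\varepsilon^2)$ trees. This holds with high probability even if ties are broken by a new random order for each tree, or if each tree is a uniformly random minimum spanning tree. It matches the known upper bound. The best earlier lower bound was $\Omega(\sigma/\varepsilon^2)$, for the edge loads rather than the packing value, and with adversarial ties.

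**Key-words:** strength of a graph, greedy tree packing, lower bound, random tie-breaking.

## 1 Introduction

Let $G$ be a connected graph with $n$ vertices and $m$ edges, parallel edges being allowed. Its *strength* $\sigma$ is the minimum of $|\delta P|/(|P|-1)$ over the partitions $P$ of the vertices into at least two parts, where $\delta P$ is the set of edges joining different parts. It is also the largest value of a fractional packing of spanning trees.

Given spanning trees $T_1,T_2,\dots$, the *load* $L_t(g)$ of an edge $g$ is the number of trees among the first $t$ that contain it. The sequence is a *greedy packing* if each $T_{t+1}$ is a minimum spanning tree for $L_t$. Giving equal weights to the first $k$ trees yields a fractional packing of value
$$\mathrm{val}_k=\frac{k}{\max_g L_k(g)}\le\sigma .$$
The method goes back to Plotkin, Shmoys and Tardos [9]. Galtier [5] builds the trees simultaneously, by passing repeatedly over the edges and putting each edge in the first forest that accepts it. His analysis gives the following rate.

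**Theorem 1 ([5])** *Every greedy packing satisfies $\sigma/\mathrm{val}_k\le 1+O(\sqrt{\sigma\log n/k})$ for $k\ge\sigma\log n$.*

Indeed, inequalities (10) and (11) of [5] use only the minimality of the trees, and they give $(1+\varepsilon)^{\max L_k-1}\le ne^{k\varepsilon/\sigma}$. Thorup [11] proved a related bound: $O(\lambda\log m/\varepsilon^2)$ trees bring each relative load $L_k(g)/k$ within $\varepsilon/\lambda$ of its limit, the *ideal load*. Here $\lambda=\Theta(\sigma)$ is the edge-connectivity.

Klein and Young [7] proved an iteration lower bound for general packing programs, but their instances are not tree packings. For Thorup's guarantee, de Vos and Christiansen [4] showed that $\Omega(\lambda/\varepsilon^{3/2})$ trees can be necessary, and suggested that choosing the trees at random might do better. Arkhipov and Kolmogorov [1] raised the bound to $\Omega(\lambda/\varepsilon^2)$, leaving a logarithmic gap. Their proof exhibits underloaded edges, whereas $\mathrm{val}_k$ depends on the largest load. Both proofs choose the ties adversarially, and for random ties [1] reports experiments only.

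We consider four rules for choosing $T_{t+1}$.

- **(F)** Kruskal's algorithm, with ties broken by a fixed order of the edges.
- **(S)** The same, with the order shuffled uniformly once at the start.
- **(R)** Kruskal's algorithm, with a new uniformly random order for each tree.
- **(U)** A uniformly random minimum spanning tree.

Galtier's algorithm follows (F), or (S) if its input is shuffled. We show that Theorem 1 is tight for $\sigma\log n\le k\le\sigma n$. This holds at every even strength under (R) and (U), and under (F) for a suitable order. Under (S) it holds at every fixed even strength $\sigma\ge600$, with constants depending on $\sigma$. All ideal loads in our examples equal $1/\sigma$, so Thorup's bound is also tight when $m$ is polynomial in $n$.

These are bounds on greedy packing with equal weights, and not on the problem of computing the strength. For other methods, see the push-relabel algorithms of Quanrud [10] and the exact algorithm of Chandrasekaran and Sagar [3].

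Our building block is a fan, as in [1]. Obtaining a logarithm from a hierarchy of shrinking levels is familiar from online load balancing [2], and our last union bound is a delay-sequence argument in the style of [12].

Section 2 describes the graphs and the properties shared by all their greedy packings. Section 3 proves the lower bound. Section 4 applies it to Galtier's algorithm and shows that no such bound can hold for every edge order.

## 2 Some basic results

### 2.1 Fans and clusters

Fix integers $s\ge1$, $\ell\ge20$, $B\ge2$ and $D\ge2$, and put $\sigma=2s$. A *bundle* is a set of $s$ parallel edges. A *network* is a graph with two terminals, its *hub* and its *top*.

**Definition 1** *Let $C$ be a network with hub $o$ and top $v_0$. The* fan *with* base *$C$ is obtained by adding vertices $v_1,\dots,v_\ell$ and, for each $i$, a bundle $e_i$ between $o$ and $v_i$ (a* spoke*) and a bundle $f_i$ between $v_{i-1}$ and $v_i$ (a* rim*). Its hub is $o$ and its top is $v_\ell$.*

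*The network $C_0$ consists of two terminals joined by $2s$ edges. The network $C_{d+1}$ is a chain of $B$ copies of the fan with base $C_d$, the top of each copy being the hub of the next. Its terminals are the first hub and the last top. Finally, $H$ is the fan with base $C_D$.*

A copy of $C_d$ in $H$ is a *cluster of depth $d$*. For $d\ge1$, the fans of this cluster are the $B$ fans of its chain. Fans other than $H$ are *inner*. The cluster of an inner fan is the base of another fan, whose first rim we denote by $f_{\ell+1}$.

In any fan, *stage $i$* is the set $e_i\cup f_i$. We write $X_i$ for the base together with stages $1,\dots,i$.

**Fact 1** *The graph $H$ is series-parallel, has at most $4\ell B^D+1$ vertices, and is the edge-disjoint union of $\sigma$ spanning trees. In an inner fan, for $1\le i\le \ell$:*

*(a) $f_i\cup e_i\cup f_{i+1}$ is a cut of $H$;*

*(b) a cycle with exactly one edge in $f_i$, or exactly one edge in $f_{i+1}$, passes through $o$ and $v_i$.*

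PROOF. The first sentence follows by induction, giving one edge of each stage to each tree.

In (a), one side of the cut is $\{v_i\}$ if $i<\ell$. If $i=\ell$, it consists of $v_\ell$ and the later fans of the chain.

For $0\le j<\ell$, the only edges that leave $X_j$ at a vertex other than $o$ are those of $f_{j+1}$. This gives (b) for $f_1,\dots,f_\ell$. Applied to the enclosing fan, it shows that a cycle with exactly one edge in $f_{\ell+1}$ crosses the cluster from top to hub. Such a cycle meets the terminals of all fans of the cluster. □

### 2.2 Flux

Fix any greedy packing of $H$. *Step $t$* chooses $T_{t+1}$ and leads from time $t$ to time $t+1$. The steps of an interval $[t_1,t_2]$ are $t_1,\dots,t_2-1$.

The *count* $N(x)$ of a bundle $x$ is the sum of its loads. A minimum spanning tree takes at most one edge of $x$, and that edge is a lightest one. So the loads in $x$ differ by at most one, and the least of them is $\mathrm{lev}(x)=\lfloor N(x)/s\rfloor$. In particular,
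$$\mathrm{lev}(x)\le \mathrm{lev}(x')\quad\text{implies}\quad N(x)\le N(x')+s-1. \tag{1}$$

Let $S_i(t)$ be $N(e_i)+N(f_i)$ at time $t$, and call $S_i(t)-t$ the *excess* of stage $i$. A stage has $\sigma$ edges, so a stage of excess $y$ at time $k$ shows that
$$\sigma/\mathrm{val}_k\ge1+y/k. \tag{2}$$
The *height* of a fan $P$ is the excess of its last stage, $y_P(t)=S_\ell(t)-t$.

The subgraph $X_i$ meets the rest of $H$ only in $o$ and $v_i$. For a spanning tree $T$, put $b_i=0$ if $T\cap X_i$ connects these two vertices, and $b_i=1$ otherwise. Then $|T\cap X_i|=|V(X_i)|-1-b_i$, and therefore
$$T\text{ has }1+b_{i-1}-b_i\text{ edges in stage }i. \tag{3}$$
The *flux* $\varphi_i$ over an interval is the sum of $b_i$ over its steps. A fan is *drained* at a step if $b_\ell=1$.

For $3\le i\le\ell$, *link $i$* is the pair of stages $i-1$ and $i$, and its *slope* is $S_i-S_{i-1}$. A step is *calm* at link $i$ if $b_{i-2}=b_{i-1}=b_i=0$.

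**Fact 2** *In a step that is calm at link $i$, the tree has exactly one edge in each stage of the link. In either stage, the fundamental cycle of an edge of the unused bundle contains the tree edge of that stage. For stage $i$, it also contains the tree edge of stage $i-1$.*

PROOF. The first assertion is (3). For $j\in\{i-1,i\}$, the vertex $v_j$ is a leaf of the spanning tree $T\cap X_j$ of $X_j$, which gives the second. For stage $i$, the cycle contains the path from $v_{i-1}$ to $o$ in $T\cap X_{i-1}$. □

### 2.3 Smoothness of the counts

**Fact 3** *In an inner fan, consecutive bundles of the sequence $e_1,f_2,e_2,\dots,f_\ell,e_\ell$ have counts that differ by at most $3s$ at all times. Hence all slopes lie in $[-12s,12s]$.*

PROOF. Let $f$ be a rim of the sequence, let $e,e'$ be its two neighbours in either order, and let $f'$ be the other rim next to $e$. Then $e',f,e$ form a triangle and $f,e,f'$ form a cut. We prove the following by induction on time:
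$$N(e)\le \min(N(f),N(f'))+s, \tag{4}$$
$$N(f)\le \max(N(e),N(e'))+s, \tag{5}$$
$$\min(N(f),N(f'))\le N(e)+s, \tag{6}$$
$$N(e')+N(f)\le N(e)+N(f')+3s. \tag{7}$$

If a step uses $e$ but not a neighbouring rim, Fact 1(b) puts the tree edge of $e$ on the fundamental cycle of that rim. So $\mathrm{lev}(e)$ is at most the level of the rim. If a step uses $f$, the triangle gives $\mathrm{lev}(f)\le\max(\mathrm{lev}(e),\mathrm{lev}(e'))$. If a step does not use $e$, the cut gives $\min(\mathrm{lev}(f),\mathrm{lev}(f'))\le \mathrm{lev}(e)$. By (1), these three observations preserve (4), (5) and (6) respectively.

In one step the left side of (7) gains at most 2 on the right side, and it can gain only in two cases.

- Both $e'$ and $f$ are used. Their levels are then at most $\mathrm{lev}(e)$. Before the step, (1) and (4) give $N(e')+N(f)\le2N(e)+2s-2\le N(e)+N(f')+3s-2$.
- Neither $e$ nor $f'$ is used. Then $f$ has the least level in the cut. Before the step, (4) for $e'$ and (1) give $N(e')+N(f)\le 2N(f)+s\le N(e)+N(f')+3s-2$.

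This proves (7). Now suppose $N(f)>N(e)+s$. Then (5) gives $N(e')\ge N(f)-s$ and (6) gives $N(f')\le N(e)+s$. So (7) gives $N(f)\le N(e)+5s/2$. The other direction is (4). □

Consider an interval over which the height of an inner fan increases by $\Delta y$. Summing (3) over the last $q$ stages and using the bound on the slopes, we get
$$|\varphi_{\ell-q}-\varphi_\ell-q\,\Delta y|\le12sq^2\qquad(1\le q<\ell). \tag{8}$$

**Fact 4** *Let $P$ be an inner fan.*

*(a) At most one fan of a cluster is drained at any step. If $P$ is drained at step $t$, then $y_P(t)\ge y_{P'}(t)-8s$ for every fan $P'$ of its cluster.*

*(b) If at step $t$ the fan $P$ has $b_1=0$ and $e_1$ is unused, then its second stage satisfies $S_2(t)-t\ge y_{P'}(t)-14s$ for every fan $P'$ of its base.*

PROOF. The values $b_\ell$ of the fans of a cluster add up to the value $b_0\le1$ of the enclosing fan. This is the first assertion.

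Let $z$ be the spoke $e_\ell$ of $P$ in (a), where we may assume $P'\ne P$, and the spoke $e_1$ of $P$ in (b). In (a) the fundamental cycle of $z$ runs outside $P$. In (b) it runs through the base of $P$. In both cases it crosses $P'$ from top to hub, so it contains a tree edge from a bundle $x$ of the last stage of $P'$. Thus $\mathrm{lev}(x)\le\mathrm{lev}(z)$, and
$$y_{P'}(t)+t\le 2N(x)+3s\le2N(z)+5s.$$
Finally, Fact 3 gives $2N(e_\ell)\le S_\ell+3s$ and $|2N(e_1)-S_2|\le 9s$ in $P$. □

## 3 A slow convergence

**Theorem 2** *There are absolute constants $c\in(0,1)$ and $n_0$ with the following property. For every even $\sigma\ge2$ and every $n\ge n_0$, there is a series-parallel multigraph with $n$ vertices, of strength and edge-connectivity $\sigma$, for which*
$$\frac{\sigma}{\mathrm{val}_k}\ \ge\ 1+c\,\min\left\{1,\sqrt{\frac{\sigma\log n}{k}}\right\}\qquad\text{for all }1\le k\le\sigma n \tag{9}$$
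*holds under (F) for some order, and with probability at least $1-1/n$ under each of (R) and (U).*

*For every even $\sigma\ge600$ there is also such a graph for which (9) holds with probability at least $1-1/n$ under (S), with $c$ and $n_0$ depending on $\sigma$.*

The idea is that ties push load towards the top of a fan unless its counts already increase at a positive slope. The $B$ fans of a cluster share one outlet, so they lose little of the height they gain. The gains then add up over $D=\Theta(\log n)$ depths.

Under (F), we use any order that lists the stages of each fan by decreasing index. A *window* is an interval $[25sj,25s(j+1)]$ with $j$ an integer.

### 3.1 Ties create flux

**Definition 2** *Link $i$ is* exposed *if, for some integer $a$, both counts of stage $i-1$ are at least $as$ and both counts of stage $i$ are at most $as+s/2$.*

**Lemma 1** *Under (F), (R) or (U), let $J$ be a set of exposed links of one fan, with indices of the same parity. Given the past, the next step is calm at all of them with probability at most $(63/64)^{|J|}$.*

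PROOF. Let $i\in J$. All loads in stage $i-1$ are at least $a$. Each bundle of stage $i$ has at least $s/2$ edges of load at most $a$, which we call *low*.

Suppose each bundle of stage $i$ has a low edge that precedes all of stage $i-1$ in the tie-breaking order. Then Fact 2 shows that Kruskal's step is not calm. Under (F) this always happens. Under (R) it has probability at least $1/64$: it suffices that the first two of the $4s$ edges of the link be a low edge of $e_i$ and a low edge of $f_i$. These events are independent, because the links of $J$ are disjoint.

Under (U), condition on the part of the tree outside link $i$. This determines every $b_j$ of the fan except $b_{i-1}$, so it determines calmness at the other links of $J$.

In a calm tree, replace the edge of stage $i-1$ by a low edge of the unused bundle of stage $i$. By Fact 2 the result is a minimum spanning tree, and it is not calm. Each calm tree has at least $s/2$ images, and each image has at most $2\cdot2s$ preimages. So the conditional probability of calmness is at most $8/9$. Induction on $|J|$ finishes the proof. □

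**Lemma 2** *Suppose that a link of an inner fan has slope at most $s/20$ at some time of a window, and that $\nu\le s/20$ steps of the window are not calm at it. Then the link is exposed before at least $s/4$ steps of the window.*

PROOF. Let $i$ be the link. By (3), its slope is at most $s/20+2\nu\le3s/20$ throughout the window. Let $a$ be the least integer such that its four counts are initially at most $as$. By Fact 3, initially $2as-20s\le S_{i-1}\le2as$.

By Fact 2, a calm step uses a bundle of least level in each stage. So, in either stage, as long as one count is below $as$, the other is at most $as+\nu$. It follows that both counts of stage $i-1$ are at least $as$ when $S_{i-1}\ge2as+\nu$. Likewise both counts of stage $i$ are at most $as+s/2$ when $S_i\le2as+s/2$. Hence the link is exposed whenever
$$2as+\nu\le S_{i-1}\le2as+7s/20 .$$
This range contains more than $7s/20-\nu$ integers. During the window, the nondecreasing sequence $S_{i-1}$ passes beyond the range and skips at most $\nu$ values. So it takes more than $7s/20-2\nu\ge s/4$ values in the range. □

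Under (S) the current loads depend on the tie-breaking order, so we need a different argument. We generate the order from independent uniform *keys* in $(0,1)$.

**Lemma 3** *Under (S) with $s\ge300$, each link $i$ of an inner fan has a random variable $U_i$, depending only on its own keys, with $|U_i|\le2s$ and $\mathbb E\,U_i\ge1$, such that the slope is at least $U_i$ in any window whose steps are all calm at the link.*

PROOF. The *arrivals* of an edge of key $x$ are $x,x+1,x+2,\dots$, and using the edge at load $j$ *consumes* the arrival $x+j$. Kruskal's algorithm scans the edges by their first unconsumed arrivals. So each bundle consumes its arrivals in increasing order. By Fact 2, in a calm step each stage of the link consumes its earliest remaining arrival.

For $r\ge1$, let $A_j(r)$ be the number of arrivals of stage $j$ below $r$. Let $\rho(r)$ be the largest $p$ such that the last $p$ arrivals of stage $i$ below $r$ come from one bundle. The arrivals in $(r-1,r)$ list the $2s$ edges of the stage in uniformly random order. Hence $\rho(r)$ depends only on the keys and on $r \bmod 1$, it is at most $s$, and $\mathbb E\rho(r)\le\sum_{p\ge1}2^{1-p}=2$.

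Take a window as in the statement. The slope $u$ is constant in it. Let $a$ be the least integer such that the four counts are initially below $(a-1)s$. Then the first unconsumed arrival of each bundle is below $a-1$, and $S_{i-1}\ge2s(a-11)$ by Fact 3.

Let $r\in\{a,a+\frac12\}$. Since $A_{i-1}(r)\le2s(a+1)$, there is a step $t$ of the window before which stage $i-1$ has consumed exactly its arrivals below $r$. At that step it consumes an arrival above $r$. By Fact 2, the unused bundle of stage $i$ has therefore consumed all its arrivals below $r$.

The last of these arrivals exceeds $r-1$, so it was consumed during the window, after all earlier arrivals of stage $i$. Hence at most $\rho(r)$ arrivals of stage $i$ below $r$ remain at time $t$, and
$$u\ge A_i(r)-A_{i-1}(r)-\rho(r).$$

The difference $A_i(r)-A_{i-1}(r)$ is zero for $r=a$. For $r=a+\frac12$ it equals $K$, the number of keys below $\frac12$ in stage $i$ minus the number in stage $i-1$. Thus
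$$u\ge U_i:=\max(K,0)-\rho(1)-\rho(3/2).$$
The variable $K$ is half a sum of $4s$ independent signs, so $\mathbb EK^2=s$ and $\mathbb EK^4\le3s^2$. Hölder's inequality gives $\mathbb E|K|\ge\sqrt{s/3}\ge10$. By symmetry of $K$, we get $\mathbb E\,U_i\ge5-4=1$. □

We now fix three constants. Under (F), (R) and (U), put $\gamma=\kappa=10^{-9}$ and $\delta=1/40$. Under (S), assume $s\ge300$ and put $\gamma=\kappa=1/(20000s^2)$ and $\delta=1/(4s)$.

Let $W$ be the least multiple of 25 with $W\ge26/\gamma$, and let $\tau=Ws\ell^2$. A *period* is an interval $[j\tau,(j+1)\tau]$. It consists of $R=\tau/(25s)$ windows.

**Definition 3** *An inner fan is* exceptional *in a period if its fluxes over the period satisfy $\varphi_1,\dots,\varphi_\ell\le\gamma\tau$, and yet $S_\ell(t)-S_2(t)<\delta s\ell$ for at least $\tau/4$ steps $t$ of the period.*

**Lemma 4** *Take $r$ pairs, each formed by an inner fan and a period, with distinct fans and distinct periods. They are all exceptional with probability at most $(2e^{-\kappa\ell})^r$.*

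PROOF. For an exceptional fan and period, at most $3\gamma\ell\tau$ pairs (link, step) are not calm.

*Rules (F), (R) and (U).* Suppose $S_\ell-S_2<s\ell/40$ at some time, and let $p$ links have slope at most $s/20$ then. Fact 3 gives $(\ell-2-p)/20-12p<\ell/40$, so $p\ge\ell/625$. In an exceptional period, at least $R/4$ windows contain such a time. So at least $\ell R/2500$ pairs (link, window) satisfy the first hypothesis of Lemma 2.

At most $60\gamma\ell\tau/s=1500\gamma\ell R$ pairs violate its second hypothesis. The number of exposed pairs (link, step) is therefore at least
$$2\cdot10^{-4}\ell R\cdot s/4=2\cdot10^{-6}\ell\tau .$$

Fix a parity. Let $X$ count the exposed pairs of the period whose link has that parity, and let $Z$ count those among them that are not calm. We have shown that an exceptional period has $X\ge10^{-6}\ell\tau$ and $Z\le3\gamma\ell\tau$ for one of the two parities.

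We bound an exponential moment as in [8]. If $J$ is the set of exposed links of the given parity at a step, then expanding the product and applying Lemma 1 gives
$$\mathbb E\Big[\prod_{i\in J}\frac{1+\mathbf 1_{\text{calm at }i}}2\ \Big|\ \text{past}\Big]\le\Big(\frac{127}{128}\Big)^{|J|}.$$
So $2^{-Z}(128/127)^X$ has expectation at most 1, given the history before the period. For the values of $X$ and $Z$ above it is at least $e^{X/128-Z}\ge e^{\gamma\ell\tau}$. By Markov's inequality, the fan is exceptional with conditional probability at most $2e^{-\kappa\ell}$. The periods are distinct, so these bounds multiply.

*Rule (S).* In one fan, the $U_i$ of a given parity are independent, and $\mathbb E\sum_{i=3}^\ell U_i\ge0.9\ell$. Hoeffding's inequality for each parity gives
$$\Pr\Big[\sum_iU_i<\ell/2\Big]\le2e^{-\ell/(100s^2)}\le2e^{-\kappa\ell}.$$
These events are independent for distinct fans. It remains to show that a fan with $\sum_iU_i\ge\ell/2$ is never exceptional.

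Suppose its fluxes over a period are at most $\gamma\tau$. Then fewer than $R/4$ windows have more than $300\gamma s\ell$ links with a step that is not calm. Throughout each other window, Lemma 3 and Fact 3 give
$$S_\ell-S_2\ge\ell/2-14s\cdot300\gamma s\ell\ge\ell/4=\delta s\ell .\qquad\square$$

### 3.2 Flux raises the clusters

Put $B=\lceil80000W/\delta^2\rceil$ and $\eta=\delta s\ell/20$. Assume $\ell\ge1000/\delta$, so that $\eta\ge50s$.

An *epoch* is an interval $[2j\tau,2(j+1)\tau]$, made of two periods. For a cluster $C$ of depth at least 1, let $h_C(t)$ be the least height of its fans.

**Lemma 5** *Consider any greedy packing and an epoch starting at $t_0$.*

*(a) If $C$ has depth at least 1, then $h_C(t)\ge h_C(t_0)-3\eta$ throughout the epoch.*

*(b) If $C$ has depth at least 2, then*
$$h_C(t_0+2\tau)\ \ge\ \frac{\delta s\ell}2+\min\Big\{h_C(t_0),\ \min_P\big(h_{\mathrm{base}(P)}(t_0)-13s\ell\,\chi_P\big)\Big\}.$$
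*Here $P$ ranges over the fans of $C$, and $\chi_P$ is 1 if $P$ is exceptional in a period of the epoch and 0 otherwise.*

PROOF. Call a fan *light* on an interval if it is drained at most $2\tau/B$ times there. Take $q=\lceil\delta\ell/1000\rceil\le\delta\ell/500$ in (8). Both $12sq$ and $2\tau/(Bq)$ are at most $\eta/2$, so
$$y_P(t_2)\ge y_P(t_1)-\eta\qquad\text{if $P$ is light on }[t_1,t_2]. \tag{10}$$

By Fact 4(a), some fan $P_0$ of $C$ is light on the whole epoch. Suppose a fan $P$ of $C$ is drained in a subinterval $[t_1,t_2]$, for the last time at step $t$. Then Fact 4(a) and (3) give $y_P(t+1)\ge y_{P_0}(t)-8s-1$. Apply (10) to $P_0$ on $[t_1,t]$ and to $P$ on $[t+1,t_2]$. This gives
$$y_P(t_2)\ge y_{P_0}(t_1)-3\eta\qquad\text{if $P$ is drained in }[t_1,t_2]. \tag{11}$$
Part (a) follows from (10) and (11).

For (b), put $g_P=\delta s\ell$ if $\chi_P=0$, and $g_P=-12s\ell$ otherwise. We claim that if $P$ is light on a period $[t_1,t_2]$ of the epoch, then
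$$y_P(t_2)\ge\min\{y_P(t_1)+s\ell,\ h_{\mathrm{base}(P)}(t_0)+g_P-5\eta\}. \tag{12}$$

Suppose the height increases by less than $s\ell$ over the period. By (8), all of $\varphi_1,\dots,\varphi_\ell$ are at most $2\tau/B+13s\ell^2\le\gamma\tau$. Thus $S_2$ increases by at most $(1+\gamma)\tau$, and $N(e_1)$ increases by at most $(1+\gamma)\tau/2+9s$. So more than $\tau/4$ steps have $b_1=0$ and leave $e_1$ unused.

One of these steps $t$ satisfies $S_\ell(t)-S_2(t)\ge g_P$. This follows from Definition 3 if $\chi_P=0$, and from Fact 3 otherwise. Fact 4(b) and part (a) for the base now give
$$y_P(t)\ge h_{\mathrm{base}(P)}(t)-14s+g_P\ge h_{\mathrm{base}(P)}(t_0)+g_P-4\eta.$$
Then (10) proves (12).

Let $\mu$ be the minimum of $h_C(t_0)+\delta s\ell$ and of the numbers $h_{\mathrm{base}(P)}(t_0)+g_P$. By (12), the height of $P_0$ after the first period is at least $\mu-5\eta$. A fan that is drained in the second period ends at height at least $\mu-8\eta$, by (11). Any other fan ends at height at least $\mu-5\eta$, by (a) and (12). Since $8\eta=0.4\,\delta s\ell$, this proves (b). □

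Choose $\ell_0$ to be the least integer with $\ell_0\ge1000/\delta$ and $3(B+1)(2e^{-\kappa\ell_0})^{\delta/52}\le1/3$. Note that $W$, $B$ and $\ell_0$ are absolute constants, except under (S).

**Lemma 6** *Let $\ell\ge\ell_0$. With probability at least $1/2$, at every time $k\in[2\tau,2\tau D]$ some stage of $H$ has excess at least $\delta k/(40W\ell)$.*

PROOF. Write $h$ for $h_{C_D}$, and let $1\le j\le D-1$. Starting from $h(2\tau j)$, apply Lemma 5(b) backwards through $j$ epochs, each time following a term that attains the minimum. In each epoch we either stay in the current cluster or descend through one of its $B$ fans to the base of that fan. The lemma is applied only at depths at least 2, and all heights are zero at time 0. So
$$h(2\tau j)\ge j\delta s\ell/2-13s\ell r,$$
where $r$ is the number of descents with $\chi_P=1$.

If $h(2\tau j)<j\delta s\ell/4$, then $r>\delta j/52$. These descents give exceptional pairs with distinct fans and distinct periods. There are at most $(B+1)^j$ possible routes, and at most $3^j$ ways to mark the exceptional periods on a route. By Lemma 4, the event has probability at most
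$$\big(3(B+1)\big)^j(2e^{-\kappa\ell})^{\delta j/52}\le3^{-j}.$$

So, with probability at least $1/2$, we have $h(2\tau j)\ge j\delta s\ell/4$ for all these $j$. For $2\tau j\le k\le2\tau(j+1)$, Lemma 5(a) then gives $h(k)\ge j\delta s\ell/10$, while $k\le4Ws\ell^2j$. □

PROOF. **[Theorem 2].** Let $D=\lfloor\log n/(4\log B)\rfloor$, which is at least 4 for large $n$. The *scales* are the numbers $\ell=2^j\ell_0\le\sqrt n$ with $j\ge0$. Take $\lfloor n^{1/4}/9\rfloor$ copies of $H$ for each scale, and identify the hubs of all these copies. By Fact 1 this uses at most $1+8n/9$ vertices. Add further vertices, each joined to the common hub by $\sigma$ edges, until there are $n$.

The resulting graph is series-parallel and is the edge-disjoint union of $\sigma$ spanning trees. It also has a vertex of degree $\sigma$. So its strength and edge-connectivity equal $\sigma$. Under each rule, the packings induced on the copies are independent and follow the same rule.

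*Small $k$.* For $k\le s$ we have $\sigma/\mathrm{val}_k\ge2$. For larger $k$, consider link $\ell$ of the outermost fan of a copy, where $b_\ell=0$ at all steps. By (3), at time $k$ the last stage has excess $\varphi_{\ell-1}$, and the last two stages have total excess $\varphi_{\ell-2}$, the fluxes being taken over $[0,k]$. So once $Z$ steps have failed to be calm at this link, some stage has excess at least $Z/4$ at every later time.

The link is exposed, with $a=0$, before each of the first $X=\lfloor s/2\rfloor+1\le s$ steps. Let $Z$ count those that are not calm. Under (F), (R) and (U), Lemma 1 gives $\mathbb EZ\ge X/64$. As $Z\le X$, we have $Z\ge X/128\ge s/256$ with probability at least $1/128$. Under (S), the first step is distributed as under (R), so $Z\ge1$ with probability at least $1/64$.

If this event occurs in some copy, (2) proves (9) for $s\le k\le2Ws\ell_0^2$. Under (S), the constant depends on $s$.

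*Large $k$.* Suppose that for each scale some copy satisfies the conclusion of Lemma 6. Given $2Ws\ell_0^2\le k\le\sigma n$, let $\ell$ be the least scale with $k\le2Ws\ell^2D$. It exists because the largest scale exceeds $\sqrt n/2$.

If $\ell=\ell_0$, then (2) gives $\sigma/\mathrm{val}_k\ge1+\delta/(40W\ell_0)$. Otherwise $k>Ws\ell^2D/2\ge2\tau$, and (2) gives
$$\frac{\sigma}{\mathrm{val}_k}-1\ \ge\ \frac{\delta}{40W\ell}\ \ge\ \frac{\delta}{40W}\sqrt{\frac{WsD}{2k}}\ =\ \Omega\left(\sqrt{\frac{\sigma\log n}{k}}\right).$$

We have required $O(\log n)$ events, each of which fails with probability at most $(127/128)^{\lfloor n^{1/4}/9\rfloor}$. For large $n$ they all hold with probability at least $1-1/n$. Under (F) the process is deterministic, so they hold surely. □

## 4 The number of passes

Let $\mathcal A_I$ be Galtier's algorithm with $I$ passes. Each pass runs through the edges in the same order, and adds each edge to the first forest $T_j$ that does not already connect its ends. The output is a prefix $T_1,\dots,T_p$ consisting of spanning trees, with equal weights. We allow any choice of $p$. Galtier takes $I=\Theta(\log n/\varepsilon^2)$.

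**Theorem 3**

*(a) Take $c$ and a graph from Theorem 2. Let $\sqrt{\log n/n}\le\varepsilon<c$ and $I<c^2\log n/\varepsilon^2$. With the order given for (F), every output of $\mathcal A_I$ has value less than $\sigma/(1+\varepsilon)$. On the graph given for (S), where $\sigma\ge600$ and $c$ depends on $\sigma$, the same holds with probability at least $1-1/n$ for a uniformly random order.*

*(b) Every connected graph of strength $\sigma$ has an edge order for which $\mathcal A_I$ builds at least $\lfloor\sigma I\rfloor$ spanning trees, and so has an output of value at least $\sigma-1/I$.*

Part (b) is a direct consequence of a theorem of van den Heuvel and Thomassé. It shows that (a) cannot hold for all orders.

PROOF. (a) As in Lemma 5 of [5], regard each pass as presenting a new copy of every edge. The forest $T_j$ is built greedily from the copies that $T_1,\dots,T_{j-1}$ did not take. It can take only the earliest remaining copy of an edge $g$, which belongs to pass $L_{j-1}(g)+1$. So it scans the edges of load less than $I$ by increasing load, breaking ties by the given order.

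The spanning trees built by $\mathcal A_I$ are therefore the first trees of the greedy packing for that order. Their loads are at most $I$, so $p\le\sigma I\le\sigma n$. Then (9) gives
$$\sigma/\mathrm{val}_p\ge1+c\min\{1,\sqrt{\log n/I}\}>1+\varepsilon .$$

(b) By Corollary 4.4 of [6], there is a map $\phi$ from the edges to the circle $\mathbb R/\sigma\mathbb Z$ such that the edges mapped to any arc $[x,x+1)$ form a connected spanning subgraph. List the edges by increasing $\phi(g)\in[0,\sigma)$, and say that pass $i+1$ presents $g$ at time $i\sigma+\phi(g)$.

Let $j\le\sigma I$, and suppose that $T_1,\dots,T_{j-1}$ are spanning at time $j-1$. Every edge presented during $[j-1,j)$ is then offered to $T_j$. These edges form a connected spanning subgraph, so $T_j$ is spanning at time $j$. The claim follows by induction. □

## References

[1] P. Arkhipov and V. Kolmogorov. Matroid base packings: improved dynamic matroid density and combinatorics of tree packings. arXiv:2511.13205.

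[2] Y. Azar, J. Naor, and R. Rom. The competitiveness of on-line assignments. *J. Algorithms*, 18:221–237, 1995.

[3] K. Chandrasekaran and H. Sagar. Canonical cut hierarchy in almost-linear time via reduction to max-flow. arXiv:2611.08466.

[4] T. de Vos and A. B. G. Christiansen. Tree-packing revisited: faster fully dynamic min-cut and arboricity. In *SODA*, 2025. arXiv:2405.09141.

[5] J. Galtier. New algorithms to compute the strength of a graph. INRIA Research Report 6592, 2008.

[6] J. van den Heuvel and S. Thomassé. Cyclic orderings and cyclic arboricity of matroids. *J. Combin. Theory Ser. B*, 102:638–646, 2012. arXiv:0912.2929.

[7] P. Klein and N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. Comput.*, 44:1154–1172, 2015.

[8] A. Panconesi and A. Srinivasan. Randomized distributed edge coloring via an extension of the Chernoff–Hoeffding bounds. *SIAM J. Comput.*, 26:350–368, 1997.

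[9] S. Plotkin, D. Shmoys, and É. Tardos. Fast approximation algorithms for fractional packing and covering problems. *Math. Oper. Res.*, 20:257–301, 1995.

[10] K. Quanrud. Faster exact and approximation algorithms for packing and covering matroids via push-relabel. In *SODA*, 2024. arXiv:2303.01478.

[11] M. Thorup. Fully-dynamic min-cut. *Combinatorica*, 27:91–127, 2007.

[12] E. Upfal. Efficient schemes for parallel communication. *J. ACM*, 31:507–517, 1984.
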